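\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Heralded Polynomial-Time Tomography of Matrix Product States\\
at the Optimal Rate by Collective Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a polynomial-time quantum algorithm that measures $N$ copies of an unknown open-boundary matrix product state (MPS) jointly and returns an MPS of the same bond dimension. Up to an adjustable numerical error, its mean infidelity is at most $K/(N+1)$, where $K\le n(d-1)D^2$ counts the complex parameters of an MPS with $n$ sites, local dimension $d$ and bond dimension $D$. No injectivity or gap is assumed. We prove that no measurement can improve the leading constant as $K/N\to0$. Adding a certificate that is valid for every input state, pure or mixed, shows that heralded MPS tomography with small infidelity $\epsilon$ and small error probability $\delta$ takes $\Theta((K+\log\delta^{-1})/\epsilon)$ copies. The upper bounds extend to states whose truncation errors have a small sum, and to tree tensor networks.
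\end{abstract}

\maketitle

A pure state in a space of dimension $K+1$ has $K$ complex parameters. The best measurement on $N$ copies estimates it with mean infidelity $K/(N+K+1)$ \cite{Hayashi}. For a chain of $n$ qudits, $K$ is exponentially large, but many states of interest are matrix product states (MPS), whose parameter count is linear in $n$. One would like to pay the same price of $1/N$ per parameter for these states, to do so in polynomial time, and to be told when the MPS model has failed.

Flammia, Gross, Bartlett and Somma \cite{FGBS} called a procedure with the last property \emph{heralded}. Their algorithm turns local marginals into an MPS $\hat\psi$ and a number $\tau$ such that, with high confidence, the true state $\rho$ obeys
\begin{equation}\label{eq:cert}
 \bra{\hat\psi}\rho\ket{\hat\psi}\ge1-\tau .
\end{equation}
Their certificate needs injective tensors and a bound on the gap of a parent Hamiltonian, and the search for $\hat\psi$ is guaranteed only for ideal data or under regularity conditions. With entangling gates, every MPS can be learned by disentangling one site after another \cite{LLP,Cramer}. Refinements of that method \cite{Bakshi,LCH,CMS} reach infidelity $\epsilon$ with probability $1-\delta$ in polynomial time from $O(n^3(d^2D^2+\log(n/\delta))/\epsilon^2)$ copies \cite[Thm.~1.4]{CMS}. This is far above the parameter count.

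Here we remove the excess, including the constant factor in the mean infidelity. Our algorithm also passes along the chain once, but it uses the \emph{same} $N$ copies at every site. Each step determines one tensor and hands the copies on, compressed, to the next step. The copies do not stay independent, and the main task is to control the disturbance that builds up. An exact identity between the measurements on $N$ and on $N+1$ copies does this. The measurement is collective, so it asks much more of an experiment than the local measurements of Ref.~\cite{FGBS}.

To state the results, we fix notation. Let $d\ge2$. A \emph{profile} is a list of positive integers $D_0,\dots,D_n$ with $D_0=D_n=1$ and $D_j\le m_j:=dD_{j-1}$. Isometries $V_j:\C^{D_j}\to\C^{D_{j-1}}\otimes\C^d$ define the MPS
\begin{equation}\label{eq:mps}
 \ket{\hat\psi}=V_1V_2\cdots V_n\in(\C^d)^{\otimes n},
\end{equation}
where each $V_j$ acts on the bond produced by $V_{j+1}$. The \emph{standard profile} $D_j=\min\{D,d^j,d^{n-j}\}$ gives exactly the set $\mathcal M_D$ of pure states with Schmidt rank at most $D$ across every cut. (A periodic MPS of bond dimension $D$ lies in $\mathcal M_{D^2}$.) Put
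\begin{equation}\label{eq:K}
 K=\sum_{j=1}^nD_j(m_j-D_j)\le(d-1)\sum_{j=1}^nD_j^2 .
\end{equation}
For the standard profile, this is the complex dimension of $\mathcal M_D$ \cite{Haegeman}.

For any state $\rho$, let $w_j(r)$ be one minus the sum of the $r$ largest eigenvalues of its reduction to sites $1,\dots,j$. We measure the failure of the MPS model by a weighted form of the usual summed truncation error \cite{VC},
\begin{equation}\label{eq:W}
 W(\rho)=\sum_{j=1}^n\ \min_{1\le r\le D_j}\frac{D_j+1}{D_j+1-r}\,w_j(r).
\end{equation}
It vanishes on every MPS with the given profile.

\begin{theorem}\label{thm:upper}
For every profile and every $N$, there is a joint measurement on $N$ copies whose outcome is an MPS $\hat\psi$ with that profile, such that for every state $\rho$,
\begin{equation}\label{eq:main}
 \E\big[1-\bra{\hat\psi}\rho\ket{\hat\psi}\big]\le\frac{K}{N+1}+5W(\rho).
\end{equation}
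A quantum algorithm achieves this bound up to any additive $\zeta>0$ in time $\mathrm{poly}(n,d,\max_jD_j,N,1/\zeta)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Take the standard profile. Every estimator that uses $N\ge1$ copies has, on some state in $\mathcal M_D$, mean infidelity at least
\begin{equation}\label{eq:lower}
 \frac KN\Big[1-10\,(K/N)^{1/3}\Big].
\end{equation}
\end{theorem}

Thus mean infidelity $\epsilon$ on $\mathcal M_D$ takes $(1+O(\epsilon^{1/3}))K/\epsilon$ copies, uniformly in $n$, $d$ and $D$.

\begin{theorem}\label{thm:herald}
For every profile and $0<\epsilon,\delta<1/2$, a polynomial-time algorithm using joint measurements on $O((K+\log\delta^{-1})/\epsilon)$ copies outputs an MPS $\hat\psi$ with that profile and a number $\tau$ such that:

(i) for every $\rho$, Eq.~(\ref{eq:cert}) holds with probability at least $1-\delta$;

(ii) if $W(\rho)\le\epsilon/160$, then $\tau\le\epsilon$ with probability at least $3/4$.

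For the standard profile, and $\epsilon,\delta$ below an absolute constant, every procedure satisfying (i), and satisfying (ii) on $\mathcal M_D$, needs $\Omega((K+\log\delta^{-1})/\epsilon)$ copies.
\end{theorem}

\paragraph{The algorithm.} A sweep along the chain produces $\hat\psi$, and a test on fresh copies then produces $\tau$.

We use standard facts about Schur--Weyl duality \cite{GW}. One has $(\C^m)^{\otimes M}=\bigoplus_\lambda Q_\lambda\otimes S_\lambda$, where the \emph{type} $\lambda$ runs over partitions of $M$ with at most $m$ rows. The space $Q_\lambda$ carries an irreducible representation $q_\lambda$ of $U(m)$, and $S_\lambda$ carries one of the symmetric group. Their dimensions $\Delta_m(\lambda)$ and $f_\lambda$ satisfy
\begin{align}
 \Delta_m(\lambda)&=\prod_{i<k\le m}\frac{\lambda_i-\lambda_k+k-i}{k-i}\label{eq:weyl}\\
 &=\frac{f_\lambda}{M!}\prod_{(i,k)\in\lambda}(m+k-i).\label{eq:hook}
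\end{align}
We write $\lambda\pm e_i$ for the result of adding or removing a box in row $i$.

\emph{One Step.} In describing a single step we write $m,D$ for $m_j,D_j$. Let $P$ project onto the first $D$ basis vectors of $\C^m$. Split $\lambda$ into its first $D$ rows $\lambda^+$ and its remaining rows $\lambda^-$.

The number operator $\sum_{t=1}^MP_t$ is diagonal in the Gelfand--Tsetlin basis of $Q_\lambda$. Its value on a pattern is the sum of the row of length $D$. Its largest eigenvalue is therefore $|\lambda^+|$, attained on the set $X_\lambda$ of patterns in which that row equals $\lambda^+$. Such a pattern amounts to a pair of patterns, one for $\lambda^+$ and one for $\lambda^-$, so
\[
 |X_\lambda|=\Delta_D(\lambda^+)\,\Delta_{m-D}(\lambda^-).
\]
Let $\Pi_\lambda$ project onto this top eigenspace, and set $g_\lambda=\Delta_m(\lambda)/|X_\lambda|$. For $U\in U(m)$ define
\begin{equation}\label{eq:kraus}
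 B_M(U)=\Big(\bigoplus_\lambda\sqrt{g_\lambda}\;\Pi_\lambda\otimes1\Big)(U^\dagger)^{\otimes M},
\end{equation}
with $B_0(U)=1$. Schur's lemma gives $\int B_M^\dagger B_M\,dU=1$ for the Haar measure. Hence the $B_M(U)$ are the Kraus operators of a measurement with outcome $U$. It is a block version of Keyl's highest-weight measurement \cite{Keyl}, in which the type is not read out and the remaining state is kept.

\emph{The Sweep.} At the start, all $N$ copies are \emph{active}. Before step $j$, an active copy consists of a bond $\C^{D_{j-1}}$ and the sites $j,\dots,n$. The bond and site $j$ form a register $\C^{m_j}$. Apply (\ref{eq:kraus}) to these registers of the active copies, obtaining $U_j$. Then measure $\{P,1-P\}$ on each register. A copy stays active if the outcome is $P$, and the range of $P$ is its new bond. Let $V_j$ consist of the first $D_j$ columns of $U_j$. After step $n$, output (\ref{eq:mps}).

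\emph{The Certificate.} Measure the projector onto $\hat\psi$ on $L$ fresh copies, by undoing the isometries in (\ref{eq:mps}) one by one. If $Y$ copies fail this test, report $\tau=2(Y+\ln\delta^{-1})/L$.

Given $\hat\psi$ with infidelity $p$, we have $\E e^{-Y}\le e^{-Lp/2}$. Markov's inequality then gives $\Pr(\tau<p)\le\delta$, which is (i). Choose $N=\lceil32K/\epsilon\rceil$, $L=\lceil32\epsilon^{-1}\ln\delta^{-1}\rceil$ and $\zeta=\epsilon/32$. If $W(\rho)\le\epsilon/160$, Theorem~\ref{thm:upper} gives $\E\tau\le\epsilon/4$, and (ii) follows.

\paragraph{The fidelity bound.} We now prove (\ref{eq:main}). The fidelity of $\hat\psi$ is the probability that one more copy survives the maps $V_j^\dagger=PU_j^\dagger$. We show that this copy behaves almost as if it had taken part in the sweep.

On $(\C^m)^{\otimes M}$, let $\chi_{\mu,i}$ project onto the vectors that have type $\mu$ on all $M$ copies and type $\mu-e_i$ on the first $M-1$. These projectors sum to the identity and commute with $U^{\otimes M}$. With $\ell_i=\mu_i-i$, define $T=\sum_{\mu,i}T_{\mu,i}\chi_{\mu,i}$ by $T_{\mu,i}=0$ for $i>D$ and
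\begin{equation}\label{eq:T}
 T_{\mu,i}=\prod_{k=D+1}^m\Big(1-\frac1{\ell_i-\ell_k}\Big)^{1/2},\qquad i\le D .
\end{equation}
Thus $0\le T\le1$. By (\ref{eq:weyl}), $T_{\mu,i}^2=g_{\mu-e_i}/g_\mu$ whenever $i\le D$ and $\mu-e_i$ is a partition.

\begin{lemma}\label{lem:add}
For all $M\ge1$ and $U\in U(m)$,
\[
 B_{M-1}(U)\otimes PU^\dagger=B_M(U)\,T .
\]
\end{lemma}

\emph{Proof.} Let $\lambda$ be a partition of $M-1$, and consider the number operator on $Q_\lambda\otimes\C^m=\bigoplus_iQ_{\lambda+e_i}$. On the left side, its top eigenvalue is $|\lambda^+|+1$, with eigenprojector $\Pi_\lambda\otimes P$. On the right side, this eigenvalue occurs exactly in the summands with $i\le D$, where it is the top one. Hence $\Pi_\lambda\otimes P=\bigoplus_{i\le D}\Pi_{\lambda+e_i}$. Multiply by $\sqrt{g_\lambda}=\sqrt{g_{\lambda+e_i}}\,T_{\lambda+e_i,i}$, sum over $\lambda$, and commute $T$ past $(U^\dagger)^{\otimes M}$. \hfill$\square$

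Next we show that $T$ is close to the identity on average. In a permutation-invariant state of type $\mu$, the branching rule says that $\chi_{\mu,i}$ has probability $p_i=f_{\mu-e_i}/f_\mu$. Here $p_i=0$ if $\mu-e_i$ is not a partition. Put
\[
 h(x)=4\,\frac{1-x}{1+x},\qquad c(\mu)=|\mu^-|+D\mu_{D+1}.
\]

\begin{lemma}\label{lem:cost}
For every partition $\mu$ of $M\ge1$ with at most $m$ rows,
\[
 \sum_ip_i\,h(T_{\mu,i})\le\frac{D(m-D)+5c(\mu)}M .
\]
\end{lemma}

\emph{Proof.} If $m=D$, then $T=1$ and both sides vanish. Let $m>D$. For $i\le D$ set $s_i=\Delta_D(\mu^+-e_i)/\Delta_D(\mu^+)$, with $s_i=0$ if $\mu^+-e_i$ is not a partition. Then
\begin{gather}
 Mp_i=(m+\ell_i)\,T_{\mu,i}^2\,s_i,\label{eq:p}\\
 \sum_{i\le D}(D+\ell_i)s_i=|\mu^+|,\qquad\sum_{i\le D}s_i\le D.\label{eq:s}
\end{gather}
Equation (\ref{eq:p}) follows from (\ref{eq:hook}) and the definition of $g_\mu$; both of its sides vanish if $\mu-e_i$ is not a partition. The identity in (\ref{eq:s}) is the branching rule $f_{\mu^+}=\sum_if_{\mu^+-e_i}$, rewritten with (\ref{eq:hook}) for $U(D)$. The inequality holds because the $U(D)$-module $Q_{\mu^+}\otimes(\C^D)^*$ contains every $Q_{\mu^+-e_i}$.

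Let $\nu=\mu_{D+1}$. For $i\le D<k$ we have $\ell_i-\ell_k\ge\ell_i-\nu+k\ge1$. Inserting this in (\ref{eq:T}) gives a telescoping product,
\[
 T_{\mu,i}^2\ge\frac{D+\ell_i-\nu}{m+\ell_i-\nu}\ge\frac{D+\ell_i-\nu}{m+\ell_i}.
\]
Write $\bar p=\sum_{i>D}p_i$. Equations (\ref{eq:p}) and (\ref{eq:s}) now give $M(1-\bar p)\ge|\mu^+|-D\nu$, that is, $\bar p\le c(\mu)/M$. They also give
\[
 \sum_{i\le D,\ p_i>0}\frac{p_i}{T_{\mu,i}^2}\le\sum_{i\le D}\frac{(m+\ell_i)s_i}M\le1+\frac{D(m-D)}M .
\]
Finally, $h(0)=4$, and $h(x)\le x^{-2}-1$ for $0<x\le1$. The sum in the lemma is therefore at most $4\bar p+1+D(m-D)/M-(1-\bar p)$, as required. \hfill$\square$

To combine the steps, purify $\rho$ to a vector $\psi$ using a site $n+1$ that is never touched. Run the sweep on $N+1$ copies. A \emph{history} lists the outcomes $U$ and the active sets so far. If we keep the history and the inactive copies, step $j$ is an isometry $J_j$ between spaces of square-integrable vector-valued functions of the history. Let
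\[
 \Psi_j=J_j\cdots J_1\psi^{\otimes(N+1)} .
\]
On each history, this vector is invariant under permutations of the active copies, because $B_M(U)$ commutes with permutations.

Define $\Phi_j$ in the same space by running $j$ steps on the first $N$ copies only, and applying $PU_1^\dagger,\dots,PU_j^\dagger$ to the last copy, which we list as active. Then $\Phi_0=\Psi_0$, and
\[
 \|\Phi_n\|^2=\E\bra{\hat\psi}\rho\ket{\hat\psi}
\]
is the mean fidelity of the $N$-copy sweep. Let $T_j$ act as $T$ on the active registers $\C^{m_j}$ if copy $N+1$ is active, and as the identity on all other histories. Lemma~\ref{lem:add} says that $\Phi_j=J_jT_j\Phi_{j-1}$.

We add up the losses by an argument modeled on the quantum union bound \cite{Gao}, arranged so that no constant is lost. For $a,b\in\C$ and $0\le x\le1$, completing the square gives
\begin{align*}
 &|2a-xb|^2-|2a-b|^2\\
 &\quad=4(1-x)\,\mathrm{Re}\,\bar ab-(1-x^2)|b|^2\le h(x)|a|^2 .
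\end{align*}
Applying this in the eigenspaces of $T_j$, we obtain
\[
 \|2\Psi_j-\Phi_j\|^2\le\|2\Psi_{j-1}-\Phi_{j-1}\|^2+\sigma_j,
\]
where $\sigma_j=\bra{\Psi_{j-1}}h(T_j)\ket{\Psi_{j-1}}$. With $\sigma=\sum_j\sigma_j$, it follows that $2-\|\Phi_n\|\le\sqrt{1+\sigma}\le1+\sigma/2$. Hence
\begin{equation}\label{eq:sum}
 1-\|\Phi_n\|^2\le2(1-\|\Phi_n\|)\le\sigma .
\end{equation}

Each $\sigma_j$ refers only to the $(N+1)$-copy sweep, which treats all copies alike. Let $S$ be its active set before step $j$, and let $\mu$ be the result of measuring the type of the active registers in $\Psi_{j-1}$. Given $\mu$, copy $N+1$ is active with probability $|\mu|/(N+1)$. This cancels the denominator in Lemma~\ref{lem:cost}, so
\begin{equation}\label{eq:sigma}
 \sigma_j\le\frac{D_j(m_j-D_j)+5\,\E c(\mu)}{N+1}.
\end{equation}

\paragraph{Singular and approximate cases.} Nothing has been assumed about $\rho$ so far. It enters only through $\E c(\mu)$, which we now bound. Fix $r\le D_j$ and put $b_r(\mu)=\sum_{i>r}\mu_i$. The number $c(\mu)$ counts the boxes in columns of height at least $D_j+1$. All but $r$ boxes of each such column are counted by $b_r$. Therefore
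\begin{equation}\label{eq:cb}
 c(\mu)\le\frac{D_j+1}{D_j+1-r}\,b_r(\mu).
\end{equation}

Let $R$ denote the sites $j+1,\dots,n+1$ of one copy. On each history, $\Psi_{j-1}$ is symmetric in the active copies. Permuting their registers $\C^{m_j}$ thus has the same effect as applying the inverse permutation to their systems $R$. Consequently $\mu$ can equally be measured on $R^{\otimes S}$.

Let $F$ project onto the leading $r$ Schmidt vectors of $\psi$ in $R$ (onto all of them, if there are fewer). The operator $\sum_{t\in S}F_t$ preserves types. As we saw for the number operator, it is at most $\mu_1+\dots+\mu_r$ on type $\mu$. Thus, as operators,
\[
 b_r(\mu)\le\sum_{t\in S}(1-F_t)\le\sum_{t=1}^{N+1}(1-F_t).
\]
The sweep has not yet acted on $R$ in any copy, so
\begin{equation}\label{eq:b}
 \E\,b_r(\mu)\le(N+1)\,w_j(r).
\end{equation}
Equations (\ref{eq:sum})--(\ref{eq:b}) prove (\ref{eq:main}).

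In particular, states such as GHZ and W, which need separate treatment in Ref.~\cite{FGBS}, are covered at no extra cost. For states that are only close to $\mathcal M_D$, one can use the profile $D_j=\min\{2D,d^j\}$ for $j<n$. Then $K\le4n(d-1)D^2$ and
\[
 W(\rho)\le2w_n(1)+2\sum_{j<n}w_j(D).
\]
This is at most $2n\eta$ if $\rho$ has infidelity $\eta$ with a member of $\mathcal M_D$.

\paragraph{Running time.} The weights $g_\lambda$ can be exponentially large, so we cannot implement (\ref{eq:kraus}) by guessing $U$ and postselecting. Instead we create a register that holds $U$ in the Fourier basis, and then read it.

We use two known tools. First, the Schur transform on $(\C^m)^{\otimes M}$ and the Clebsch--Gordan transform $Q_\lambda\otimes\C^m\to\bigoplus_iQ_{\lambda+e_i}$, controlled by a partition $\lambda$ of $M$, have circuits of size $\mathrm{poly}(m,M,\log\xi^{-1})$ and error $\xi$ in the Gelfand--Tsetlin basis \cite{BCH}. Second, if a circuit with postselection applies $\alpha$ times an isometry, with $\alpha$ known, then oblivious amplitude amplification applies the isometry using the circuit and its inverse $O(1/\alpha)$ times \cite{GSLW}.

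\emph{Creating $U$.} The functions
\[
 \varphi_{\lambda,v,x}(U)=\sqrt{\Delta_m(\lambda)}\,\bra xq_\lambda(U^\dagger)\ket v,
\]
indexed by patterns $v,x$, are orthonormal in $L^2(U(m))$. We store each one by its labels. In the Schur basis, the isometry that sends a vector $\phi$ to the function $U\mapsto B_M(U)\phi$ is simply
\[
 \ket{\lambda,v,s}\mapsto|X_\lambda|^{-1/2}\sum_{x\in X_\lambda}\ket{\varphi_{\lambda,v,x}}\ket{\lambda,x,s}.
\]
Besides Schur transforms and copying of labels, this needs only the uniform superpositions of the patterns for $\lambda^+$ and for $\lambda^-$.

These superpositions can be prepared entry by entry, coherently in $\lambda$, provided the completions of a partial pattern can be counted efficiently \cite{GR}. Fill the rows from longest to shortest. The unfilled entries of the current row range over independent intervals. The number of completions of a full row is the Vandermonde determinant (\ref{eq:weyl}). By multilinearity, its sum over those intervals is again a determinant, which is computable in polynomial time.

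\emph{Reading $U$.} Consider the isometry $\mathcal U$ that sends $\varphi(U)\ket a$ to $\varphi(U)U^\dagger\ket a$, for $\ket a\in\C^m$. Grinko and Yoshida use such maps to simulate Haar-random unitaries \cite{GY}; we include a construction for completeness. Let $C$ denote the Clebsch--Gordan coefficients for $\lambda$. Decomposing $q_\lambda(U^\dagger)\otimes U^\dagger$ gives
\begin{align*}
 \mathcal U\ket{\varphi_{\lambda,v,x}}\ket a
 =\sum_{i,v',x',b}&\sqrt{\frac{\Delta_m(\lambda)}{\Delta_m(\lambda+e_i)}}\;
 C^{i,v'}_{v,a}\,\overline{C^{i,x'}_{x,b}}\\
 &\times\ket{\varphi_{\lambda+e_i,v',x'}}\ket b .
\end{align*}
The ratio under the root is at most $m$, since (\ref{eq:weyl}) bounds its inverse below by $\prod_{k=2}^i(1-1/k)=1/i$.

To apply $\mathcal U$, adjoin $m^{-1/2}\sum_b\ket{b,b}$. Apply the Clebsch--Gordan circuit to $(v,a)$ and its complex conjugate to $(x,b)$. Postselect on the difference of the two row indices being zero. Use a flag qubit to multiply by the displayed root divided by $\sqrt m$. Replace $\lambda$ by $\lambda+e_i$, and project $i$ onto the uniform superposition. The result is $m^{-3/2}\mathcal U$, which we amplify.

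Now apply $\mathcal U$ to one half of each of several maximally entangled pairs, and discard the function register. The map $\mathcal U$ acts pointwise in $U$. The resulting state is therefore exactly what one gets by performing (\ref{eq:kraus}) and then preparing copies of the Choi state of $U^\dagger$.

Ordinary tomography on $\mathrm{poly}(m,n,1/\zeta)$ such copies yields an isometry within $\zeta/4n$ of $V_j$ in operator norm, up to a phase, except with probability $\zeta/4n$. Each use of $\mathcal U$ adds one box to $\lambda$, so all circuits have polynomial size. Later steps of the sweep do not use these estimates. Hence their errors move the output vector by at most $\zeta/4$, and its fidelity by at most $\zeta/2$. Failed estimates and circuit errors each cost at most a further $\zeta/4$. This completes the proof of Theorem~\ref{thm:upper}.

\paragraph{Optimality.} We combine the van Trees inequality with an information bound of the Gill--Massar type \cite{GM}, using the tangent-space coordinates of Ref.~\cite{Haegeman}. The point is to keep all error terms independent of $n$, $d$ and $D$.

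We may assume $D\le d^{\lfloor n/2\rfloor}$. Let $k=\lceil\log_dD\rceil$, and let $a_1,\dots,a_k$ be the base-$d$ digits of $a$, least significant first. The state
\[
 \ket{\psi_0}=D^{-1/2}\sum_{a=0}^{D-1}\ket{a_1,\dots,a_k,0,\dots,0,a_k,\dots,a_1}
\]
has exactly $D_j$ nonzero Schmidt weights at cut $j$, each at least $1/(2D_j)$. Write it as $V_1\cdots V_n$. Let $\Lambda_j\ge1/(2D_j)$ be the reduction of $V_{j+1}\cdots V_n$ to its bond, and let $V_j^\perp$ be an isometry onto the orthogonal complement of the range of $V_j$. For matrices $z_j$ of size $(m_j-D_j)\times D_j$, set
\[
 A_j=V_j+V_j^\perp z_j\Lambda_j^{-1/2},\qquad v(z)=A_1\cdots A_n .
\]
Then $z\in\C^K$, and $\psi_z=v/\|v\|$ lies in $\mathcal M_D$. Write $v=\psi_0+u$ and $u=\iota z+u'$, where $\iota z$ is the part linear in $z$. Since $V_j^\dagger V_j^\perp=0$, we have $u\perp\psi_0$, and $\iota$ is an isometry.

Give $z$ independent centered complex Gaussian entries of variance $t/K$, where $t\le1/100$. Then $\E|z|^2=t$ and $\E|z|^4\le2t^2$. Moreover,
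\[
 \E\,\Lambda_j^{-1/2}z_j^\dagger z_j\Lambda_j^{-1/2}\le x_j:=2tD_j(m_j-D_j)/K,
\]
and $\sum_jx_j=2t$. Expand $v$ according to the set $I$ of perturbed sites. Different terms are uncorrelated. Averaging over $z_1,z_2,\dots$ in this order bounds the mean squared norm of a term by $\prod_{j\in I}x_j$. Hence
\begin{equation}\label{eq:u}
 \E\|u'\|^2\le e^{2t}-1-2t\le2t^2e^{2t}.
\end{equation}

Let $\partial_\alpha$ be the complex derivative in the coordinate $z_\alpha$, and let $v_j=A_{j+1}\cdots A_n$. The entries of $z_j$ contribute at most
\[
 (m_j-D_j)\,\E\bra{v_j}\Lambda_j^{-1}\ket{v_j}\prod_{i<j}(1+x_i)
\]
to $\sum_\alpha\E\|\partial_\alpha v\|^2$. Put $\beta=\prod_{i>j}(1+x_i)$. Splitting $v_j$ into its mean and the remainder bounds the expectation in this expression by $D_j+2D_j(\beta-1)\le D_j\beta^2$. Therefore
\begin{equation}\label{eq:dv}
 \sum_\alpha\E\|\partial_\alpha v\|^2\le Ke^{4t}.
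\end{equation}

Consider any POVM $\{E_o\}$ on $\Theta=\psi_z^{\otimes N}$, with outcome density $p(o|z)$. As $v$ is holomorphic, $\partial_\alpha p=\bra\Theta E_o\ket{\Theta_\alpha}$, where $\Theta_\alpha$ is the part of $\partial_\alpha(v^{\otimes N})/\|v\|^N$ orthogonal to $\Theta$. By Cauchy--Schwarz and $\|v\|\ge1$,
\[
 \int\frac{|\partial_\alpha p|^2}p\,do\le\|\Theta_\alpha\|^2\le N\|\partial_\alpha v\|^2 .
\]
Let $\pi(z,o)$ be the joint density. The Gaussian prior contributes $K^2/t$ to its information, and the cross term vanishes because $\int\partial_\alpha p\,do=0$. So (\ref{eq:dv}) gives
\[
 \sum_\alpha\int\frac{|\partial_\alpha\pi|^2}\pi\le NKe^{4t}+\frac{K^2}t .
\]
Let $y(z)$ and $\hat y(o)$ be bounded functions with values in $\C^K$. Integrating the $\hat y$ term over $z$ first, and the $y$ term over $o$ first, gives
\[
 \sum_\alpha\int(\hat y_\alpha-y_\alpha)\,\partial_\alpha\pi=\frac Kt\,\E\langle z,y\rangle .
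\]
A second use of Cauchy--Schwarz yields
\begin{equation}\label{eq:vt}
 \E|\hat y-y|^2\ge\frac{|\E\langle z,y\rangle/t|^2}{Ne^{4t}/K+1/t}.
\end{equation}

We may take the estimate $\hat\psi$ to be pure, by sampling from it if it is mixed. Choose $y=\iota^\dagger\ket{\psi_z}\langle\psi_z|\psi_0\rangle$, and define $\hat y$ in the same way from $\hat\psi$. The operator norm of the difference of two pure states is the square root of their infidelity, so $|\hat y-y|^2\le1-|\langle\hat\psi|\psi_z\rangle|^2$.

Since $y=\iota^\dagger u/(1+\|u\|^2)$, we have $|y-z|\le\|u'\|+\gamma(\|u\|)$ with $\gamma(a)=a^3/(1+a^2)$. This function obeys $0\le\gamma'\le9/8$ and $\gamma(a)\le a^2/2$. Hence $|y-z|\le\frac{17}8\|u'\|+\frac12|z|^2$, and (\ref{eq:u}) gives
\begin{equation}\label{eq:yz}
 \big(\E|y-z|^2\big)^{1/2}\le4t .
\end{equation}
In particular, $|\E\langle z,y\rangle|/t\ge1-4\sqrt t$.

Let $x=(K/N)^{1/3}$. Theorem~\ref{thm:lower} is trivial if $x>1/10$. Otherwise take $t=x^2$. By (\ref{eq:vt}), the infidelity averaged over $z$ is at least
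\[
 \frac KN\,\frac{(1-4x)^2}{e^{4x^2}+x}\ge\frac KN\,\frac{1-8x}{1+2x}\ge\frac KN(1-10x).
\]
This proves Theorem~\ref{thm:lower}.

For the lower bound in Theorem~\ref{thm:herald}, let $\delta\le1/12$. A procedure with properties (i) and (ii) reaches infidelity $\epsilon$ on $\mathcal M_D$ with probability at least $2/3$. Repeat it a constant number of times, and select an output within trace distance $2\sqrt\epsilon$ of a majority of the outputs. This gives infidelity at most $9\epsilon$ with probability at least $71/72$. Let $N$ be the total number of copies, and set $t=171\epsilon$, with $\epsilon$ so small that $t\le1/900$.

Replace $y$ and $\hat y$ by their nearest points in the ball of radius $\sqrt t$. This map does not increase distances, so now
\[
 \E|\hat y-y|^2\le9\epsilon+4t/72<t/9 .
\]
On the other hand, $a\min\{a,1\}\ge a^2-a^3/4$ for $a\ge0$, and $\E|z|^3\le\sqrt2\,t^{3/2}$. Together with (\ref{eq:yz}), these give
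\[
 \mathrm{Re}\,\E\langle z,y\rangle/t\ge1-\sqrt2/4-4\sqrt t\ge1/2 .
\]
If $N\le K/t$, the right side of (\ref{eq:vt}) is then at least $t/9$, a contradiction. So $\Omega(K/\epsilon)$ copies are needed.

Finally, give the original procedure a mixture of a state in $\mathcal M_D$, with weight $1-2\epsilon$, and an orthogonal state. Every report $\tau\le\epsilon$ is then false. With $N$ copies, such a report has probability at least $\frac34(1-2\epsilon)^N$. Property (i) forces $N=\Omega(\epsilon^{-1}\log\delta^{-1})$, which completes the proof of Theorem~\ref{thm:herald}.

\paragraph{Generalizations and Outlook.} The upper bounds hold on any known rooted tree. Give vertex $j$ a physical dimension $d_j$ and a bond of dimension $D_j$ to its parent, with $D_j=1$ at the root. Let $m_j\ge D_j$ be the product of $d_j$ and the bond dimensions of the children of $j$. Let $w_j$ refer to the reduction of $\rho$ to the subtree of $j$. Sweep in depth-first order, children before parents. Then Theorem~\ref{thm:upper} and parts (i) and (ii) of Theorem~\ref{thm:herald} hold with $K=\sum_jD_j(m_j-D_j)$, in time polynomial also in $\max_jm_j$.

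Only the proof of (\ref{eq:b}) changes. Let $R$ be the part of a copy outside the subtree of $j$, and let $S'$ be the active set when the sweep enters that subtree. At that moment the subtree is untouched. Choosing $F$ on the subtree therefore proves (\ref{eq:b}) for its type on $S'$, which by symmetry is also the type of $R^{\otimes S'}$. From then until step $j$, the sweep does not act on $R$, and the active set shrinks to some $S\subseteq S'$. By the branching rule, the observable $b_r$ on $R^{\otimes S}$ is bounded by the observable $b_r$ on $R^{\otimes S'}$. This gives (\ref{eq:b}).

Two limitations remain. We do not know how closely the rate $K/N$ can be approached with measurements on single copies or single sites. Also, the guarantee for imperfect states involves a sum over cuts. In the worst case it tolerates an infidelity with $\mathcal M_D$ only of order $\epsilon/n$, although the certificate is valid for every input.

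\begin{thebibliography}{99}
\bibitem{Hayashi} M. Hayashi, J. Phys. A \textbf{31}, 4633 (1998).
\bibitem{FGBS} S. T. Flammia, D. Gross, S. D. Bartlett, and R. Somma, arXiv:1002.3839.
\bibitem{LLP} O. Landon-Cardinal, Y.-K. Liu, and D. Poulin, arXiv:1002.4632.
\bibitem{Cramer} M. Cramer \emph{et al.}, Nat. Commun. \textbf{1}, 149 (2010).
\bibitem{Bakshi} A. Bakshi \emph{et al.}, \emph{Learning the closest product state}, STOC 2025.
\bibitem{LCH} C.-Y. Lin, N.-H. Chia, and S.-H. Hung, preprint on matrix product state learning in logarithmic depth (2025).
\bibitem{CMS} M. C. Caro, N. McHugh, and S. Strelchuk, arXiv:2609.04165. Their bound is stated for the trace norm and is converted here to infidelity.
\bibitem{Haegeman} J. Haegeman, M. Mari\"en, T. J. Osborne, and F. Verstraete, J. Math. Phys. \textbf{55}, 021902 (2014).
\bibitem{VC} F. Verstraete and J. I. Cirac, Phys. Rev. B \textbf{73}, 094423 (2006).
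\bibitem{GW} R. Goodman and N. R. Wallach, \emph{Symmetry, Representations, and Invariants} (Springer, 2009).
\bibitem{Keyl} M. Keyl, Rev. Math. Phys. \textbf{18}, 19 (2006).
\bibitem{Gao} J. Gao, Phys. Rev. A \textbf{92}, 052331 (2015).
\bibitem{BCH} D. Bacon, I. L. Chuang, and A. W. Harrow, SODA 2007, arXiv:quant-ph/0601001.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, STOC 2019, arXiv:1806.01838.
\bibitem{GR} L. Grover and T. Rudolph, arXiv:quant-ph/0208112.
\bibitem{GY} D. Grinko and S. Yoshida, \emph{Quantum simulation of random unitaries from Clebsch--Gordan transforms}, preprint (2025).
\bibitem{GM} R. D. Gill and S. Massar, Phys. Rev. A \textbf{61}, 042312 (2000).
\bibitem{SW} M. Soleimanifar and J. Wright, arXiv:2201.01824.
\bibitem{OW} R. O'Donnell and J. Wright, \emph{Efficient quantum tomography}, STOC 2016.
\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).
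\bibitem{PSTW} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, \emph{Mixed state tomography reduces to pure state tomography}, preprint (2025).
\bibitem{Qin} Z. Qin, C. Jameson, A. Goldar, M. B. Wakin, Z. Gong, and Z. Zhu, arXiv:2410.02583.
\bibitem{CC} C. Cedillo Vayson de Pradenne and J. Cotler, arXiv:2609.30148.
\end{thebibliography}

\paragraph{Note on related work.} Site-by-site compression goes back to Refs.~\cite{LLP,Cramer}, and Ref.~\cite{CMS} extends it to trees. Soleimanifar and Wright \cite{SW} apply Schur--Weyl projectors at all cuts of the same copies in order to \emph{test} for an MPS. Collective measurements for unstructured and low-rank states are analyzed in Refs.~\cite{OW,Haah,PSTW}, the last with efficient circuits. Copy bounds nearly linear in $n$ follow from covering arguments for estimators defined by a global optimization; see, e.g., Ref.~\cite{Qin}. The agnostic learners of Refs.~\cite{Bakshi,CMS,CC} compete with the best MPS for arbitrary inputs, which we do not attempt. What we add is the reuse of the copies through Lemma~\ref{lem:add}, which gives the sharp rate in polynomial time, together with the matching uniform lower bound.

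\end{document}
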